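# A Short Proof that Two-State Evolutionary Trees can be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cryan, Goldberg and Goldberg proved that Two-State Markov Evolutionary Trees can be PAC-learned in polynomial time, with no restriction on the topology or the transition probabilities. Most of their proof is spent reconstructing an approximate topology and fitting parameters to it. We give a short proof of the full theorem that needs no guarantee about the topology or the parameters of the hypothesis. Every well-correlated triple of leaves is used as a name for the hidden bit at its centre. A closed formula gives the joint distribution of any two such bits. The hidden tree can then be treated as if it were observed, and a minimum spanning tree computation supplies the hypothesis.

## 1 Introduction

A *Markov tree* is a finite rooted tree with a distribution on $\{0,1\}$ at the root and a $2\times2$ stochastic matrix $K_e$ on each edge $e$. It assigns a random bit $X_v$ to every node $v$. The bit at the root is drawn first. If $e$ leads from $u$ to a child $v$ and $X_u=i$, then $X_v=j$ with probability $K_e(i,j)$, independently of the other choices.

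A *Two-State Markov Evolutionary Tree* (MET) is a Markov tree that outputs only the bits at its $n$ labelled leaves. The *variation distance* between two distributions is $\mathrm{var}(P,Q)=\sum_x|P(x)-Q(x)|$. Applied to METs, it refers to their output distributions.

We reprove the main theorem of Cryan, Goldberg and Goldberg [6], with an explicit sample bound.

**Theorem 1** *There is an algorithm with the following property. Given $\epsilon,\delta\in(0,1)$ and $O\big((n^2/\epsilon)^{18}\log(2n/\delta)\big)$ samples from any $n$-leaf MET $M$, it outputs a MET $M'$ on the same leaves such that $\mathrm{var}(M,M')\le\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

The topology of $M$ is unknown and arbitrary. Its matrices may be asymmetric, singular or deterministic. Subsection 1.1 describes earlier work and the ideas taken from it, and Subsection 1.2 outlines the proof.

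### 1.1 Previous Work and Its Relation to This Proof

The proof in [6] is the only earlier one known to us that covers all METs. Mossel and Roch [13] allow larger alphabets, but need the determinants of the transition matrices to be bounded away from zero. Choo, Dagan, Daskalakis and Kandiros [4] treat the symmetric case with a uniform root, using $O(n^{14}\log(n/\delta)/\epsilon^6)$ samples. Their algorithm calls the forest reconstruction algorithm of Daskalakis, Mossel and Roch [8]. They estimate that the analysis in [6] needs at least $n^{89}/\epsilon^{18}$ samples.

We keep the outer frame of [6]. The leaves are split into "related sets" by thresholding covariances, each set is learned separately, and the results are joined at a constant root. The observation that each branching node of a related set has a well-correlated leaf in every direction is also from [6].

The main difference lies inside a related set. The algorithm of [6] inserts leaves one at a time into a contraction of the true topology. At each insertion it estimates edge lengths from quartets, contracts short edges, and locates the new leaf with two families of tests. The analysis then compares the hypothesis with the target parameter by parameter. All of this is replaced here by one formula (Lemma 8) and one spanning tree (Lemma 10). In addition, [6] needs a separate argument for related sets whose subtrees overlap. Lemma 13 holds for arbitrary sets of leaves, so we need no such argument. Unlike [6], we obtain no approximation to the true topology along the way.

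The ingredients have the following sources.

- Correlations multiply along paths, and three leaves determine the bit at their centre. These facts are classical; see Pearl and Tarsi [14] and Steel [16]. We write them with central moments, as do Zwiernik and Smith [17].
- Csűrös and Kao [7] use centres of triples to specify internal nodes when recovering a topology. After taking logarithms, Lemma 8 is a version of the distance formula in the tight span of a metric (Dress [9]).
- Lemma 10 is the argument of Chow and Liu [5], adapted to approximate inputs. Choi, Tan, Anandkumar and Willsky [3] note that a latent tree is a minimum spanning tree on all of its nodes. Their algorithm computes a spanning tree on the observed nodes and then searches for hidden ones, assuming upper and lower bounds on edge lengths.
- Lemma 13 uses the two-replica clusters of Chayes, Machta and Redner [2], and the operation that Sheffield [15] calls cluster swapping. See [11] for a recent account.

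The new step, as far as we know, is to run the Chow–Liu argument on the centres of *all* well-correlated triples, without deciding which centres coincide. Everything that we use from the works above is proved below.

### 1.2 A Synopsis of the Method

If all bits of a Markov tree were visible, it could be learned from the joint distributions of pairs of nodes. One takes the spanning tree that minimises total conditional entropy. Small errors may change this tree, but any nearly optimal tree gives nearly the right distribution.

Within a related set, every leaf and every branching node is the centre of some well-correlated triple of leaves. We make one variable for each such triple. A node may be represented many times, but a Markov tree with duplicated bits is still a Markov tree. The second and third moments of the leaves determine the joint distribution of any two of these variables, so the spanning tree method applies. Finally, a coupling shows that different related sets are nearly independent.

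## 2 The Algorithm

Let $T$ be the topology of $M$. The algorithm has one tolerance,
$$\tau=1/\lceil Cn^2/\epsilon\rceil,$$
where $C$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $C$. Paths and degrees in $T$ ignore the directions of edges.

We use three standard results.

- *Hoeffding's inequality* [12]. The observed frequency of an event in $k$ independent trials is within $\eta$ of its probability, except with probability at most $2e^{-2k\eta^2}$.
- *Pinsker's inequality* [1]. We have $\mathrm{var}(P,Q)^2\le2\,\mathrm{KL}(P,Q)$, where $\mathrm{KL}(P,Q)=\sum_xP(x)\ln(P(x)/Q(x))$.
- *Edmonds' algorithm* [10]. In a complete directed graph with weighted edges, a minimum-weight spanning tree directed away from a given root can be found in polynomial time.

Recall also that variation distance does not increase on taking marginals, is subadditive over independent products, and is at most twice the probability of disagreement in any coupling.

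**Observation 2** *The root of a Markov tree can be moved to any node without changing the joint distribution of the bits. In particular, given $X_v$, the bits in different components of the tree minus $v$ are independent. Restricting to a subtree, or suppressing a non-root node of degree 2, leaves a Markov tree.*

**Proof:** To move the root from $r$ to a child $v$, draw $X_v$ first and then draw $X_r$ given $X_v$. To restrict to a subtree, move the root into it and discard the other nodes. To suppress a node, multiply the matrices on its two edges. □

Let $\mu_v$ and $\sigma_v\le1/2$ be the mean and standard deviation of $X_v$. If $X_v$ is not constant, put $Z_v=(X_v-\mu_v)/\sigma_v$.

**Observation 3** *If $X_v$ is not constant, and $W_1,\dots,W_k$ have mean zero and are independent given $X_v$, then*
$$\mathrm E[W_1\cdots W_k]=\mathrm E[Z_v^k]\,\prod_{i}\mathrm E[W_iZ_v].$$

**Proof:** Every mean-zero function of the bit $X_v$ is a multiple of $Z_v$. Hence $\mathrm E[W_i\mid X_v]=\mathrm E[W_iZ_v]\,Z_v$. Multiply these identities and take expectations. □

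For leaves $a,b,c$, not necessarily distinct, define
$$\kappa_{ab}=\mathrm{cov}(X_a,X_b),\qquad \kappa_{abc}=\mathrm E[(X_a-\mu_a)(X_b-\mu_b)(X_c-\mu_c)].$$
The case $k=2$ of Observation 3 has two consequences. First, if $v$ is on the path from $a$ to $b$ and $X_v$ is not constant, then
$$\kappa_{ab}=\mathrm{cov}(X_a,Z_v)\,\mathrm{cov}(X_b,Z_v).\tag{1}$$
Each factor has absolute value at most $1/2$, by Cauchy–Schwarz. Second, if no bit on the path from $u$ to $v$ is constant, then the correlation $\rho(u,v)=\mathrm E[Z_uZ_v]$ is the product of the correlations across the edges of that path.

### 2.1 Step 1: Estimate the moments of triples of leaves

Compute the values $\hat\mu_a$, $\hat\kappa_{ab}$ and $\hat\kappa_{abc}$ of these moments in the empirical distribution of the samples.

**Lemma 4** *With $O(\tau^{-18}\log(2n/\delta))$ samples, with probability at least $1-\delta$, every one of these estimates is within $\tau^9$ of its true value.*

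**Proof:** By Hoeffding's inequality and a union bound, with this probability all of the at most $n^3$ numbers $\mathrm E[X_aX_bX_c]$ are estimated within $\tau^9/13$. Since leaves may repeat, these include every $\mathrm E[X_aX_b]$ and $\mathrm E[X_a]$. Expanding the central moments in these numbers multiplies the error by at most $13$. □

No further samples are taken. **From now on we assume that the conclusion of Lemma 4 holds.**

### 2.2 Step 2: Split the leaves into related sets

Call distinct leaves $a$ and $b$ *linked* if $|\hat\kappa_{ab}|\ge2\tau$. The *related sets* are the connected components of the resulting graph. Linked leaves have $|\kappa_{ab}|\ge\tau$, and leaves in different related sets have $|\kappa_{ab}|\le3\tau$.

Related sets of size one are put aside until Step 5. In Steps 3 and 4, $S$ is a related set with at least two leaves, and $T_S$ is the smallest subtree of $T$ containing $S$.

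**Observation 5** *No node of $T_S$ has a constant bit.*

**Proof:** The union of the paths between linked leaves of $S$ is connected and contains $S$. So every node $v$ of $T_S$ lies between two linked leaves $a$ and $b$. Their bits are independent given $X_v$. If $X_v$ were constant, we would have $\kappa_{ab}=0$. □

### 2.3 Step 3: For each related set S, estimate the joint distribution of every pair of centres

Let $t=(a,b,c)\in S^3$, with repetitions allowed. The *centre* of $t$ is the unique node $v$ lying on all three paths between its entries. The three paths from $v$ to the entries are its *legs*. They are edge-disjoint. If two entries are equal, then $v$ is that leaf and those legs are empty. In all cases $X_a,X_b,X_c$ are independent given $X_v$.

Call $t$ *strong* if $|\hat\kappa_{ab}|$, $|\hat\kappa_{ac}|$ and $|\hat\kappa_{bc}|$ are all at least $2\tau^2$. The true covariances then have absolute value at least $\tau^2$. The algorithm lists the set $V(S)$ of strong triples.

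For a strong triple $t$ with centre $v$, we define a bit $Y_t$, equal to either $X_v$ or $1-X_v$. Write $\mu_t$ and $\sigma_t$ for its mean and standard deviation, and put
$$Z_t=(Y_t-\mu_t)/\sigma_t,\qquad\lambda_{t,x}=\mathrm{cov}(X_x,Z_t)\quad\text{for each entry $x$ of $t$}.$$
By Equation 1, $|\lambda_{t,x}|\ge\tau^2$. Complementing $Y_t$ negates all three of these numbers. We choose $Y_t$ so that $\lambda_{t,a}\lambda_{t,b}\lambda_{t,c}>0$.

#### 2.3.1 The centres form a Markov tree

**Lemma 6** *For each $a\in S$, the triple $(a,a,a)$ is strong and $Y_{(a,a,a)}=X_a$. The bits $(Y_t)_{t\in V(S)}$ are distributed as the bits of a Markov tree with node set $V(S)$.*

**Proof:** Let $U$ consist of $S$ and the nodes of degree at least 3 in $T_S$. Every centre is in $U$. We show that every $u\in U$ is the centre of a strong triple. By Equation 1,
$$|\mathrm{cov}(X_a,Z_u)|\ge2\tau\quad\text{if $u$ is on the path from $a$ to a leaf linked to $a$.}\tag{2}$$

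If $u=a\in S$, this says that $\sigma_a\ge2\tau$. So $\kappa_{aa}\ge4\tau^2$ and $(a,a,a)$ is strong. The sign convention gives $Y_{(a,a,a)}=X_a$.

Otherwise, take three components of $T_S-u$. Each contains some but not all of $S$. Since $S$ is connected by links, each contains a leaf linked to a leaf outside that component. These three leaves have centre $u$. By Equations 1 and 2, their pairwise covariances have absolute value at least $4\tau^2$, so they form a strong triple.

Now root $T_S$ at a member of $S$ and suppress its nodes of degree 2. By Observation 2, this gives a Markov tree on $U$. Replace each $u$ by one strong triple with centre $u$, exchanging the names of the two states if necessary. Attach every other strong triple with centre $u$ as a child of that one, by an edge that copies or complements the bit. □

#### 2.3.2 Computing the joint distributions

**Lemma 7** *Let $t=(a,b,c)$ be strong. Put $\Delta_t=\sqrt{\kappa_{ab}\kappa_{ac}\kappa_{bc}}$ and $\gamma_t=\kappa_{abc}/\Delta_t$. Then*
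$$(\lambda_{t,a},\lambda_{t,b},\lambda_{t,c})=\Big(\frac{\Delta_t}{\kappa_{bc}},\frac{\Delta_t}{\kappa_{ac}},\frac{\Delta_t}{\kappa_{ab}}\Big),\qquad \sigma_t=\frac1{\sqrt{\gamma_t^2+4}},\qquad\mu_t=\frac{1-\gamma_t\sigma_t}2.$$

**Proof:** Equation 1 gives $\kappa_{ab}=\lambda_{t,a}\lambda_{t,b}$, and likewise for the other two pairs. Hence $\Delta_t=\lambda_{t,a}\lambda_{t,b}\lambda_{t,c}$, which proves the first formula. Observation 3 with $k=3$ gives $\gamma_t=\mathrm E[Z_t^3]=(1-2\mu_t)/\sigma_t$. The other formulas follow because $(1-2\mu_t)^2+4\sigma_t^2=1$. □

It remains to find the correlation $\rho_{st}=\mathrm E[Z_sZ_t]$ for strong triples $s$ and $t$. For each entry $x$ of $s$ and each entry $y$ of $t$, let
$$R_{xy}=\frac{\kappa_{xy}}{\lambda_{s,x}\lambda_{t,y}}.$$
The next lemma shows that $\rho_{st}$ is the one of these nine ratios that is closest to zero.

**Lemma 8** *For every $x$ and $y$ there is a $\theta_{xy}\in[0,1]$ such that $\rho_{st}=\theta_{xy}R_{xy}$. For some $x$ and $y$ we have $\rho_{st}=R_{xy}$.*

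**Proof:** Let $u$ and $v$ be the centres of $s$ and $t$. Complementing $Y_s$ or $Y_t$ negates both $\rho_{st}$ and $R_{xy}$, so for this proof we may take $Y_s=X_u$ and $Y_t=X_v$. Then
$$\rho_{st}=\rho(u,v),\qquad R_{xy}=\frac{\rho(x,y)}{\rho(x,u)\,\rho(v,y)}.$$
Consider the walk that follows the paths from $x$ to $u$, from $u$ to $v$, and from $v$ to $y$. It uses each edge of the path from $x$ to $y$ an odd number of times, and every other edge an even number of times. Correlations multiply along paths, so
$$\rho(x,u)\,\rho(u,v)\,\rho(v,y)=\theta_{xy}\,\rho(x,y),$$
where $\theta_{xy}$ is a product of squares of edge correlations. This proves the first claim.

At most one leg of $s$ shares an edge with the path from $u$ to $v$. Choose $x$ at the end of another leg. At most one leg of $t$ shares an edge with the path from $v$ to $x$. Choose $y$ at the end of another leg. The walk now repeats no edge, so $\theta_{xy}=1$. □

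The joint distribution of $Y_s$ and $Y_t$ is given by
$$\Pr(Y_s=i,\,Y_t=j)=\Pr(Y_s=i)\Pr(Y_t=j)+(-1)^{i+j}\sigma_s\sigma_t\rho_{st}.\tag{3}$$
The algorithm evaluates the formulas of Lemma 7 and the nine ratios with $\hat\kappa$ in place of $\kappa$. It takes $\hat\rho_{st}$ to be an estimated ratio of least absolute value, and substitutes into Equation 3.

**Lemma 9** *The resulting estimates of $\Pr(Y_t=j)$ and $\Pr(Y_s=i,\,Y_t=j)$ have error $O(\tau^3)$.*

**Proof:** The three covariances of a strong triple are known with relative error at most $\tau^9/\tau^2=\tau^7$. In particular their signs are correct, and $\Delta_t$ and $\lambda_{t,x}$ are obtained with relative error $O(\tau^7)$.

Each of $\gamma_t$ and $R_{xy}$ is a fraction. Its numerator has absolute value at most 1 and is known within $\tau^9$. Its denominator has absolute value at least $\tau^4$ and is known with relative error $O(\tau^7)$. So all these fractions are obtained within some $\eta=O(\tau^3)$. As functions of $\gamma_t$, both $\sigma_t$ and $\mu_t$ have derivative at most 1 in absolute value, so they too are obtained within $\eta$.

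One of the ratios equals $\rho_{st}$, so $|\hat\rho_{st}|\le|\rho_{st}|+\eta$. If $\rho_{st}>0$, then every ratio is at least $\rho_{st}$ by Lemma 8, so $\hat\rho_{st}\ge\rho_{st}-\eta$. The case $\rho_{st}<0$ is symmetric. In all cases $|\hat\rho_{st}-\rho_{st}|\le\eta$. Finally, every factor in Equation 3 lies in $[-1,1]$, so its value is obtained within $O(\eta)$. □

### 2.4 Step 4: For each related set S, build a MET M′(S) from a minimum spanning tree

The following lemma does not require its input estimates to be consistent with one another.

**Lemma 10** *Let $P$ be the distribution of all the bits $(Y_t)_{t\in V}$ of an unknown Markov tree on a known set $V$ of $N$ nodes. Suppose that its root $r$ is known and that $Y_r=0$ always. Suppose that, for all distinct $s$ and $t$, the numbers $p_{st}(i,j)=\Pr(Y_s=i,\,Y_t=j)$ are given within $\xi$, where $0<\xi\le1/6$. Then in polynomial time we can find a Markov tree on $V$, with root $r$ and root bit $0$, whose distribution $Q$ satisfies*
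$$\mathrm{var}(P,Q)=O\big(\sqrt{N\xi\log(1/\xi)}\big).$$

**Proof:** Add $2\xi$ to every estimate. This gives positive numbers $q_{st}(i,j)$ with $p_{st}\le q_{st}\le p_{st}+3\xi$. Give the directed edge $(s,t)$ the matrix and weight
$$K_{st}(i,j)=\frac{q_{st}(i,j)}{q_{st}(i,0)+q_{st}(i,1)},\qquad w(s,t)=\sum_{i,j}q_{st}(i,j)\ln\frac1{K_{st}(i,j)}.$$
Output a minimum-weight spanning tree $\Gamma$ directed away from $r$, with these matrices.

Let $h(z)=-z\ln z$, and let $H$ denote entropy. We have
$$w(s,t)=\sum_{i,j}h\big(q_{st}(i,j)\big)-\sum_ih\big(q_{st}(i,0)+q_{st}(i,1)\big).$$
The same expression with $p$ in place of $q$ is $H(Y_t\mid Y_s)$. Corresponding arguments of $h$ lie in $[0,2]$ and differ by at most $6\xi$. Integrating the bound $|h'(z)|\le3+\ln(1/z)$, valid on $(0,2]$, gives
$$w(s,t)\le H(Y_t\mid Y_s)+O(\xi\log(1/\xi)).$$

Let $\Gamma^*$ be the true tree. By the chain rule, $H(P)=\sum_{(s,t)\in\Gamma^*}H(Y_t\mid Y_s)$. Using $p\le q$ and then the minimality of $\Gamma$, we get
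$$\begin{aligned}
\mathrm{KL}(P,Q)&=\sum_{(s,t)\in\Gamma}\sum_{i,j}p_{st}(i,j)\ln\frac1{K_{st}(i,j)}-H(P)\\
&\le w(\Gamma)-H(P)\;\le\;w(\Gamma^*)-H(P)\;\le\;O(N\xi\log(1/\xi)).
\end{aligned}$$
Pinsker's inequality completes the proof. It suffices to compute the weights within $\xi$, since this adds at most $2N\xi$ to the last bound. □

Add to $V(S)$ a new node $r$ with $Y_r=0$. Placing $r$ above the root of the tree in Lemma 6 gives a Markov tree on $V(S)\cup\{r\}$. Lemma 9 supplies all of its pairwise distributions, including those involving $r$, within $\xi=\Theta(\tau^3)$. Apply Lemma 10.

In the resulting tree, give each node $(a,a,a)$ a new child labelled $a$, joined to it by the identity matrix. Delete every unlabelled node that has no labelled descendant. What remains is a MET $M'(S)$ with leaf set $S$ and root bit $0$.

### 2.5 Step 5: Join the METs M′(S)

If $S=\{a\}$, let $M'(S)$ have a root with bit $0$ and a single child $a$, which is $1$ with probability $\hat\mu_a$. Form $M'$ by identifying the roots of all the $M'(S)$. The common root is constant, so the distribution of $M'$ is the product of the distributions of the $M'(S)$.

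### 2.6 Proof of Theorem 1

Lemma 4 gives the sample bound and the success probability. There are at most $n^3$ strong triples, and $O(\log(1/\tau))$ bits of precision suffice in Step 3. Hence all five steps take polynomial time.

For a set $A$ of leaves, let $P_A$ be the distribution of $X_A=(X_a)_{a\in A}$ under $M$. Let $P^*$ be the product of the $P_S$ over all related sets $S$. The next two lemmas give $\mathrm{var}(M,M')=O(n^2\tau)$. This is at most $\epsilon$ when $C$ is large enough, so they complete the proof.

**Lemma 11** $\mathrm{var}(P^*,M')=O(n^{3/2}\tau)$.

**Proof:** Let $|S|\ge2$. In Step 4, the marginals of $P$ and $Q$ on the nodes $(a,a,a)$ are $P_S$ and the distribution of $M'(S)$, respectively. Lemma 10, with $N\le|S|^3+1$, gives
$$\mathrm{var}(P_S,M'(S))=O\big(\sqrt{|S|^3\tau^3\log(1/\tau)}\big)=O(|S|^{3/2}\tau).$$
The same bound holds for $|S|=1$ by Lemma 4. Sum over $S$. □

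**Lemma 12** $\mathrm{var}(M,P^*)\le6n^2\tau$.

We deduce Lemma 12 from an inequality that holds however the two sets of leaves are interleaved in the tree.

**Lemma 13** *For any disjoint sets $A$ and $B$ of leaves of a MET,*
$$\mathrm{var}(P_{A\cup B},\,P_A\times P_B)\le4\sum_{a\in A}\sum_{b\in B}|\kappa_{ab}|.$$

**Proof:** Let $X$ and $X'$ be two independent runs of the whole Markov tree, and let $D=X-X'$. Condition on the vector $X+X'$, and let $F$ be the forest induced by the nodes at which it equals 1. Outside $F$ the two runs agree and are known. It remains to choose the signs $D_v=\pm1$ for $v\in F$.

The probability of $(X,X')$ is the product of a factor for the root and a factor $K_e(X_u,X_v)K_e(X'_u,X'_v)$ for each edge $e=(u,v)$. The root factor does not depend on the signs. Neither does the factor of an edge with an end outside $F$. An edge inside $F$ contributes $\alpha_e=K_e(0,0)K_e(1,1)$ if $D_u=D_v$, and $\beta_e=K_e(0,1)K_e(1,0)$ otherwise. Here $\alpha_e+\beta_e>0$, since we condition on an event of positive probability.

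Put $\phi_e=(\alpha_e-\beta_e)/(\alpha_e+\beta_e)$. Then the top node of each component of $F$ has a uniform sign, and each edge $e$ of $F$ preserves the sign with probability $(1+\phi_e)/2$, all independently. So we may generate the signs as follows.

1. Declare each edge $e$ of $F$ *open* independently with probability $|\phi_e|$. The open edges divide the nodes of $F$ into connected *clusters*.
2. Give the top node of each cluster an independent uniform sign. Across each open edge $e=(u,v)$, set $D_v=\mathrm{sign}(\phi_e)D_u$.

Given $X+X'$ and the open edges, $D_aD_b$ has mean zero unless $a$ and $b$ share a cluster. If they do, it equals the product of $\mathrm{sign}(\phi_e)$ along the path between them, a sign that depends only on the MET. Therefore
$$\Pr(a\text{ and }b\text{ share a cluster})=|\mathrm E[D_aD_b]|=2|\kappa_{ab}|.\tag{4}$$

Let $\widetilde X$ equal $X'$ on the clusters that meet $B$, and equal $X$ elsewhere. Passing from $X$ to $\widetilde X$ reverses the uniform signs of those clusters, so $\widetilde X$ has the same distribution as $X$. Thus $(\widetilde X_A,\widetilde X_B)$ has distribution $P_{A\cup B}$, while $(X_A,X'_B)$ has distribution $P_A\times P_B$.

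We always have $\widetilde X_B=X'_B$. Also $\widetilde X_A=X_A$ unless some cluster meets both $A$ and $B$. By Equation 4, this event has probability at most $2\sum_{a\in A,\,b\in B}|\kappa_{ab}|$. The variation distance is at most twice that. □

**Proof of Lemma 12:** Let the related sets be $S_1,\dots,S_m$. Split them off one at a time, applying Lemma 13 with $A=S_i$ and $B=S_{i+1}\cup\dots\cup S_m$. Each pair of leaves from different related sets is counted once, and has $|\kappa_{ab}|\le3\tau$. By the triangle inequality,
$$\mathrm{var}(M,P^*)\le4\binom n2\cdot3\tau\le6n^2\tau.\qquad\square$$
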